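# A bilinear algorithm for multiplying hyperbolic octonions with 21 real multiplications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best algorithm we know of for the product of two hyperbolic octonions, due to Cariow, Cariowa and Knapiński, takes 26 real multiplications and 92 real additions. We give an explicit bilinear algorithm with 21 real multiplications, where multiplications by fixed rational constants are not counted. If, as in the earlier work, only powers of two are free, we obtain 22 multiplications and 86 additions, which lowers both counts. Under the same rule we multiply split-octonions with 22 multiplications instead of 28, with no increase in additions. The algorithms evaluate affine functions at the vertices of a cube and use a linear relation between the resulting products. We also prove that every bilinear algorithm needs at least 15 multiplications for hyperbolic octonions and at least 17 for split-octonions.

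## 1. Introduction

Hypercomplex algebras allow several components of a signal or an image to be processed as one number. The price is an expensive product: in dimension eight, the defining formulas contain 64 real multiplications and 56 real additions. Much work has therefore gone into shorter formulas.

Howell and Lafon [1] multiplied quaternions with eight multiplications. Cariow, Cariowa and Knapiński [2] multiplied hyperbolic octonions with 26 multiplications and 92 additions. Cariow, Cariowa and Kubsik [3] obtained 28 and 92 for split-octonions. For the real division octonions, which form a different algebra, Jain [4] recently reduced the count from 30 [5] to 25 by a certified numerical decomposition, and proved a lower bound of 18. Lemley [6] gave a quasilinear algorithm for Cayley–Dickson algebras of growing dimension. We know of no earlier improvement on the counts in [2] and [3].

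In this paper the bilinear bound for hyperbolic octonions is lowered from 26 to 21. On the way we obtain algorithms with 22 multiplications for both hyperbolic octonions and split-octonions, whose only constants are powers of two. All the algorithms are exact and can be checked by hand.

## 2. Preliminary Remarks

Consider two numbers

$$x=x_0+x_1e_1+x_2e_2+x_3e_3+x_4\varepsilon_4+\dots+x_7\varepsilon_7,$$
$$b=b_0+b_1e_1+b_2e_2+b_3e_3+b_4\varepsilon_4+\dots+b_7\varepsilon_7 .$$

Let $\mathbf X_{8\times1}$ and $\mathbf Y_{8\times1}$ be the coordinate columns of $x$ and of $y=xb$. The product is defined by $\mathbf Y_{8\times1}=\mathbf B_8\mathbf X_{8\times1}$, where

$$\mathbf B_8=\left[\begin{array}{cccc|cccc}
b_0&-b_1&-b_2&-b_3&b_4&b_5&b_6&b_7\\
b_1&b_0&b_3&-b_2&b_5&-b_4&b_7&-b_6\\
b_2&-b_3&b_0&b_1&b_6&-b_7&-b_4&b_5\\
b_3&b_2&-b_1&b_0&b_7&b_6&-b_5&-b_4\\ \hline
b_4&b_5&b_6&b_7&b_0&-b_1&-b_2&-b_3\\
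b_5&\eta b_4&-b_7&b_6&-\eta b_1&b_0&-b_3&b_2\\
b_6&b_7&\eta b_4&-b_5&-\eta b_2&b_3&b_0&-b_1\\
b_7&-b_6&b_5&\eta b_4&-\eta b_3&-b_2&b_1&b_0
\end{array}\right].$$

For $\eta=1$ this is the hyperbolic octonion product of [2]. For $\eta=-1$ it is the split-octonion product of [3]. The two names are sometimes used interchangeably, but these algebras differ: split-octonions are alternative, whereas for $\eta=1$ we have $e_1(e_1\varepsilon_4)=\varepsilon_4\ne(e_1e_1)\varepsilon_4$.

Group the coordinates into vectors:

$$\mathbf u=(x_1,x_2,x_3),\quad \mathbf p=(b_1,b_2,b_3),\quad \mathbf r=(y_1,y_2,y_3),$$
$$\mathbf v=(x_5,x_6,x_7),\quad \mathbf q=(b_5,b_6,b_7),\quad \mathbf s=(y_5,y_6,y_7).$$

With the usual dot and cross products, the definition becomes

$$\begin{aligned}
y_0&=x_0b_0+x_4b_4-\mathbf u\cdot\mathbf p+\mathbf v\cdot\mathbf q,\\
\mathbf r&=x_0\mathbf p+b_0\mathbf u+x_4\mathbf q-b_4\mathbf v+\mathbf u\times\mathbf p+\mathbf v\times\mathbf q,\\
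y_4&=x_0b_4+x_4b_0+\mathbf u\cdot\mathbf q-\mathbf v\cdot\mathbf p,\\
\mathbf s&=x_0\mathbf q+b_0\mathbf v+\eta(b_4\mathbf u-x_4\mathbf p)-\mathbf u\times\mathbf q-\mathbf v\times\mathbf p .
\end{aligned}\tag{1}$$

We use two ways of counting operations.

- A *bilinear algorithm with $R$ multiplications* is an identity $xb=\sum_{\rho=1}^R f_\rho(x)g_\rho(b)w_\rho$ with linear forms $f_\rho,g_\rho$ and constant vectors $w_\rho$. The least possible $R$ is the *rank* of the product [7]. This is the measure used in [4].
- In the *strict count* of [2, 3], only sign changes and multiplications by integer powers of two (shifts) are free. A subtraction counts as an addition.

## 3. Synthesis of algorithms for multiplying two hyperbolic octonions

At the first stage we replace the cross products in (1) by their symmetric counterparts. Put

$$\mathbf u\triangleright\mathbf p=(u_2p_3,\,u_3p_1,\,u_1p_2),\qquad
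\mathbf u\triangleleft\mathbf p=(u_3p_2,\,u_1p_3,\,u_2p_1).$$

Then $\mathbf u\times\mathbf p=\mathbf u\triangleright\mathbf p-\mathbf u\triangleleft\mathbf p$, and we define $\mathbf u\circ\mathbf p=\mathbf u\triangleright\mathbf p+\mathbf u\triangleleft\mathbf p$. Six multiplications give the vectors

$$\mathbf k=(\mathbf u-\mathbf v)\triangleright(\mathbf p-\mathbf q),\qquad
\mathbf l=(\mathbf u+\mathbf v)\triangleleft(\mathbf p+\mathbf q).\tag{2}$$

Expanding them, we find

$$\begin{aligned}
\mathbf k-\mathbf l&=\mathbf u\times\mathbf p+\mathbf v\times\mathbf q-\mathbf u\circ\mathbf q-\mathbf v\circ\mathbf p,\\
\mathbf k+\mathbf l&=\mathbf u\circ\mathbf p+\mathbf v\circ\mathbf q-\mathbf u\times\mathbf q-\mathbf v\times\mathbf p .
\end{aligned}\tag{3}$$

The symmetric products can be obtained from a Hadamard transform of order four, as in the quaternion algorithm of [1]. We describe this transform by the tetrahedron

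$$T=\{(1,1,1),\ (1,-1,-1),\ (-1,1,-1),\ (-1,-1,1)\}.$$

The cube $\{\pm1\}^3$ is the disjoint union of $T$ and $-T$. For a scalar or vector function $F$, write $\langle F\rangle=\frac14\sum_{\mathbf t\in T}F(\mathbf t)$.

We have $t_i^2=1$, $\langle t_i\rangle=0$, $\langle t_it_j\rangle=0$ for $i\ne j$, and $t_1t_2t_3=1$ on $T$. Hence, for any scalars $a,c$ and any vectors $\mathbf u,\mathbf p$, the function $F(\mathbf t)=(a+\mathbf u\cdot\mathbf t)(c+\mathbf p\cdot\mathbf t)$ satisfies

$$\langle F\rangle=ac+\mathbf u\cdot\mathbf p,\qquad
\langle\mathbf tF\rangle=a\mathbf p+c\mathbf u+\mathbf u\circ\mathbf p.\tag{4}$$

Introduce the affine functions

$$\alpha=x_4+\mathbf u\cdot\mathbf t,\quad
\beta=x_0+\mathbf v\cdot\mathbf t,\quad
\gamma=-b_4+\mathbf p\cdot\mathbf t,\quad
\delta=b_0+\mathbf q\cdot\mathbf t.$$

Their argument is $\mathbf t$ unless another one is shown. The exchange of $x_0$ and $x_4$ made here, and six corrections of the type (2), already occur in [2]. Formula (4) gives Table 1.

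Table 1. Averages of the basic products

| $F$ | $\langle F\rangle$ | $\langle\mathbf tF\rangle$ |
|---|---|---|
| $\alpha\delta$ | $x_4b_0+\mathbf u\cdot\mathbf q$ | $x_4\mathbf q+b_0\mathbf u+\mathbf u\circ\mathbf q$ |
| $\beta\gamma$ | $-x_0b_4+\mathbf v\cdot\mathbf p$ | $x_0\mathbf p-b_4\mathbf v+\mathbf v\circ\mathbf p$ |
| $\alpha(\pm\mathbf t)\gamma(\pm\mathbf t)$ | $-x_4b_4+\mathbf u\cdot\mathbf p$ | $\pm(x_4\mathbf p-b_4\mathbf u)+\mathbf u\circ\mathbf p$ |
| $\beta(\pm\mathbf t)\delta(\pm\mathbf t)$ | $x_0b_0+\mathbf v\cdot\mathbf q$ | $\pm(x_0\mathbf q+b_0\mathbf v)+\mathbf v\circ\mathbf q$ |

Comparing (1) with Table 1 and (3), we obtain the first computational procedure, valid for both values of $\eta$:

$$\begin{aligned}
y_0&=\langle\beta(-\mathbf t)\delta(-\mathbf t)-\alpha(\eta\mathbf t)\gamma(\eta\mathbf t)\rangle,\\
\mathbf r&=\langle\mathbf t(\alpha\delta+\beta\gamma)\rangle+\mathbf k-\mathbf l,\\
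y_4&=\langle\alpha\delta-\beta\gamma\rangle,\\
\mathbf s&=-\langle\mathbf t\,[\beta(-\mathbf t)\delta(-\mathbf t)+\alpha(\eta\mathbf t)\gamma(\eta\mathbf t)]\rangle+\mathbf k+\mathbf l .
\end{aligned}\tag{5}$$

It contains four products for each point of $T$, together with the six products (2).

At the second stage we remove one more product. For the rest of this section, $\eta=1$. We recombine products that share factors until a linear dependence appears, in the spirit of the flips and reductions of Kauers and Moosbauer [8].

By the last row of Table 1, the first and last lines of (5) can be written as

$$y_0=\langle\beta\delta-\alpha\gamma\rangle,\qquad
\mathbf s=\langle\mathbf t(\beta\delta-\alpha\gamma)\rangle-2\,\mathbf v\circ\mathbf q+\mathbf k+\mathbf l.\tag{6}$$

Let $h$ be a linear form in $b$, to be chosen below. For $\mathbf t\in T$ define

$$\begin{aligned}
m_1&=(\alpha+2\beta)(2\gamma-\delta),&\qquad
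m_3&=(x_0+\mathbf v\cdot\mathbf t)\left(\tfrac52\gamma-h-\mathbf q\cdot\mathbf t\right),\\
m_2&=(2\alpha+\beta)(\gamma-2\delta),&
m_4&=(x_0-\mathbf v\cdot\mathbf t)(h-\mathbf q\cdot\mathbf t).
\end{aligned}\tag{7}$$

Since

$$m_1=2(\alpha\gamma-\beta\delta)-\alpha\delta+4\beta\gamma,\qquad
m_2=2(\alpha\gamma-\beta\delta)-4\alpha\delta+\beta\gamma,$$

we have

$$\tfrac13(m_1-m_2)=\alpha\delta+\beta\gamma,\qquad
\tfrac16(m_2-4m_1)=\beta\delta-\alpha\gamma-\tfrac52\beta\gamma.\tag{8}$$

Applying (4) to the other two products gives

$$\begin{aligned}
\langle m_3\rangle&=\tfrac52\langle\beta\gamma\rangle-x_0h-\mathbf v\cdot\mathbf q,&\quad
\langle\mathbf tm_3\rangle&=\tfrac52\langle\mathbf t\beta\gamma\rangle-x_0\mathbf q-h\mathbf v-\mathbf v\circ\mathbf q,\\
\langle m_4\rangle&=x_0h+\mathbf v\cdot\mathbf q,&
\langle\mathbf tm_4\rangle&=-x_0\mathbf q-h\mathbf v+\mathbf v\circ\mathbf q .
\end{aligned}$$

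Therefore, whatever $h$ is,

$$\langle m_3+m_4\rangle=\tfrac52\langle\beta\gamma\rangle,\qquad
\langle\mathbf t(m_3-m_4)\rangle=\tfrac52\langle\mathbf t\beta\gamma\rangle-2\,\mathbf v\circ\mathbf q.\tag{9}$$

Inserting (8) and (9) into (5) and (6), we obtain the second procedure:

$$\begin{aligned}
y_0&=\left\langle\tfrac16(m_2-4m_1)+m_3+m_4\right\rangle,\\
\mathbf r&=\tfrac13\langle\mathbf t(m_1-m_2)\rangle+\mathbf k-\mathbf l,\\
y_4&=\tfrac13\langle m_1-m_2\rangle-\tfrac45\langle m_3+m_4\rangle,\\
\mathbf s&=\left\langle\mathbf t\left[\tfrac16(m_2-4m_1)+m_3-m_4\right]\right\rangle+\mathbf k+\mathbf l .
\end{aligned}\tag{10}$$

Now choose

$$h=b_5+b_6+b_7 .$$

Then $m_4(1,1,1)=0$ identically, so this product need not be computed.

The procedure can also be written as a factorization of $\mathbf B_8$:

$$\mathbf Y_{8\times1}=\mathbf P_8\,\boldsymbol\Sigma_{8\times21}\,\mathbf D_{21}\,\mathbf A_{21\times8}\,\mathbf P_8\,\mathbf X_{8\times1}.\tag{11}$$

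Here $\mathbf P_8$ exchanges the coordinates with indices 0 and 4, and

$$\mathbf A_{21\times8}=\begin{bmatrix}\mathbf H&2\mathbf H\\2\mathbf H&\mathbf H\\\mathbf 0&\mathbf H\\\mathbf 0&\mathbf G\\\mathbf C_1&-\mathbf C_1\\\mathbf C_2&\mathbf C_2\end{bmatrix},\qquad
\boldsymbol\Sigma_{8\times21}=\begin{bmatrix}
\frac1{12}\mathbf H&-\frac1{12}\mathbf H&-\frac15\mathbf E_{4\times4}&-\frac15\mathbf E_{4\times3}&\mathbf Z&-\mathbf Z\\[2pt]
-\frac16\mathbf H&\frac1{24}\mathbf H&\frac14\mathbf H&\frac14\mathbf G^{\mathrm T}&\mathbf Z&\mathbf Z
\end{bmatrix},$$

$$\mathbf H=\begin{bmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix},\qquad
\mathbf G=\begin{bmatrix}1&-1&1&1\\1&1&-1&1\\1&1&1&-1\end{bmatrix},$$

$$\mathbf C_1=\begin{bmatrix}0&0&1&0\\0&0&0&1\\0&1&0&0\end{bmatrix},\qquad
\mathbf C_2=\begin{bmatrix}0&0&0&1\\0&1&0&0\\0&0&1&0\end{bmatrix},\qquad
\mathbf Z=\begin{bmatrix}\mathbf 0_{1\times3}\\\mathbf I_3\end{bmatrix}.$$

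The matrix $\mathbf E_{4\times j}$ has ones in its first row and zeros elsewhere. With the points of $T$ in the order listed above, the diagonal matrix $\mathbf D_{21}$ contains, in succession:

- the four values of $2\gamma-\delta$;
- the four values of $\gamma-2\delta$;
- the four values of $\frac52\gamma-h-\mathbf q\cdot\mathbf t$;
- the numbers $2(b_6+b_7)$, $2(b_5+b_7)$, $2(b_5+b_6)$;
- the numbers $b_3-b_7$, $b_1-b_5$, $b_2-b_6$, $b_2+b_6$, $b_3+b_7$, $b_1+b_5$.

As an illustration, take $x=(1,2,0,1,-1,1,3,-2)$ and $b=(2,1,-1,3,1,0,2,1)$. Then

$$m_1=(-8,-6,-90,-36),\quad m_2=(-56,0,36,0),\quad m_3=(-3,-5,-95,-15),$$
$$m_4=(0,6,-6,28),\quad\mathbf k=(-6,3,-3),\quad\mathbf l=(-1,12,3).$$

Both (1) and (10) give $y=(0,12,-12,6,8,0,14,1)$.

## 4. Estimation of computational complexity

Procedure (10) uses four products each for $m_1,m_2,m_3$, three for $m_4$, and six for $\mathbf k$ and $\mathbf l$. Each is a linear form in $x$ times a linear form in $b$. This proves the main result.

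**Theorem 1.** *The product of two hyperbolic octonions has a bilinear algorithm with 21 multiplications and rational coefficients.*

The constants in (10) include divisions by 3 and 5, which are not free in the strict count. All entries of $15\,\boldsymbol\Sigma_{8\times21}$ are dyadic rationals, so the scaled product $15\,xb$ needs only the 21 multiplications, additions and shifts. For the unscaled product in the strict count we use procedure (5).

**Theorem 2.** *In the strict count, two hyperbolic octonions can be multiplied with 22 real multiplications and 86 real additions. Two split-octonions can be multiplied with 22 real multiplications and 92 real additions.*

*Proof.* Procedure (5) has $16+6=22$ products. To count additions, we use the known device of trading additions for shifts in Hadamard transforms (see, for example, [9]).

Consider an affine function $F(\mathbf t)=a+\mathbf c\cdot\mathbf t$. The value $z=a-c_1-c_2-c_3$ at the vertex $(-1,-1,-1)$ takes three additions. The four values on $T$ are

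$$2a-z,\quad z+2c_1,\quad z+2c_2,\quad z+2c_3,$$

so they take 7 additions in all. Values at adjacent vertices of the cube differ by $\pm2c_i$, so all eight values take $3+7=10$ additions.

For $\eta=1$ we need $\alpha,\gamma$ on $T$, the functions $\beta,\delta$ on the cube, and the vectors $\mathbf u\pm\mathbf v$, $\mathbf p\pm\mathbf q$. This takes $14+20+12=46$ additions. For $\eta=-1$ all four functions are needed on the cube, and the cost is $40+12=52$.

For the output stage, define two functions on the cube by setting, for $\mathbf t\in T$,

$$M(\mathbf t)=\alpha\delta,\qquad M(-\mathbf t)=-\beta\gamma,$$
$$M'(\mathbf t)=-\alpha(\eta\mathbf t)\gamma(\eta\mathbf t),\qquad M'(-\mathbf t)=\beta(-\mathbf t)\delta(-\mathbf t).$$

With sums over $\mathbf z\in\{\pm1\}^3$, procedure (5) reads

$$y_4=\tfrac14\sum M(\mathbf z),\qquad \mathbf r=\tfrac14\sum\mathbf zM(\mathbf z)+\mathbf k-\mathbf l,$$
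$$y_0=\tfrac14\sum M'(\mathbf z),\qquad \mathbf s=\tfrac14\sum\mathbf zM'(\mathbf z)+\mathbf k+\mathbf l.$$

For $i,j=\pm1$, compute $M_{i,j}=M(i,j,1)+M(i,j,-1)$ and $M_i=M_{i,1}+M_{i,-1}$. This takes 6 additions. The four required sums for $M$ are then

$$S=M_1+M_{-1},\quad M_1-M_{-1},\quad S-2(M_{1,-1}+M_{-1,-1}),\quad S-2\sum_{i,j}M(i,j,-1),$$

which take $1+1+2+4=8$ more. The same 14 additions suffice for $M'$, and including $\mathbf k$ and $\mathbf l$ takes 12.

The output stage therefore costs 40 additions. The totals are $46+40=86$ and $52+40=92$. ∎

Table 2. Operation counts

| Product | Method | Count | Multiplications | Additions | Total |
|---|---|---|---|---|---|
| either | definition | strict | 64 | 56 | 120 |
| hyperbolic | [2] | strict | 26 | 92 | 118 |
| hyperbolic | procedure (5) | strict | **22** | **86** | **108** |
| hyperbolic | procedure (10) | bilinear | **21** | not counted | – |
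| split | [3] | strict | 28 | 92 | 120 |
| split | procedure (5) | strict | **22** | 92 | **114** |

Finally, we estimate how many more multiplications could be saved. The argument follows the plan of Jain [4]: discard products by substitution, then bound the cost of the pair of matrices that remains. His proof uses a positive definite norm, which is not available here. We use a null vector instead and adapt his linear algebra to a map whose square is zero. The rank of a general pair of matrices over $\mathbb C$ is classical [10], but we prove the case we need directly.

**Theorem 3.** *Every bilinear algorithm, with real or complex coefficients, uses at least 15 multiplications for hyperbolic octonions and at least 17 for split-octonions.*

*Proof.* A bilinear identity remains true for complex inputs, so we work in $\mathbb C^8$. Let $L_x$ be left multiplication by $x$ in the split-octonions, and let $\bar x=2x_0-x$. Put

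$$N(x)=x_0^2+\mathbf u\cdot\mathbf u-x_4^2-\mathbf v\cdot\mathbf v,$$

and let $N(x,x')$ be the symmetric bilinear form with $N(x,x)=N(x)$. We use the standard identities of a composition algebra [11, Chapter 1]: $L_{\bar x}$ is the adjoint of $L_x$ with respect to this form, and

$$L_{\bar x}L_{x'}+L_{\bar x'}L_x=L_xL_{\bar x'}+L_{x'}L_{\bar x}=2N(x,x')I.\tag{12}$$

Let $V$ be either $\mathbb C^8$ or the hyperplane $x_4=0$, and put $d=\dim V$. By (1), the hyperbolic and split products agree when both factors lie in that hyperplane. It therefore suffices to prove that an identity

$$L_xb=\sum_{\rho=1}^Rf_\rho(x)g_\rho(b)w_\rho\qquad(x,b\in V)\tag{13}$$

forces $R\ge2d+1$.

*Step 1: discarding products.* Since $1\in V$ and $L_x1=x$, the forms $f_\rho$ span $V^*$. Choose a basis among them, and let $\xi_1,\dots,\xi_d$ be the dual basis. There are indices $i,j$, possibly equal, with $N(\xi_i,\xi_j)\ne0$. Let $U$ be spanned by three of the dual basis vectors, including $\xi_i$ and $\xi_j$.

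Then $d-3$ of the chosen forms vanish on $U$. We discard their terms, leaving $R'=R-d+3$ terms in (13) for $x\in U$.

The space $U$ contains a vector $a$ with $N(a)=1$. The vectors of $U$ orthogonal to $a$ form a complex plane, which contains some $c\ne0$ with $N(c)=0$.

*Step 2: a map with square zero.* By (12), $L_{\bar a}=L_a^{-1}$, and the map $J=L_{\bar a}L_c$ satisfies

$$J^2=-L_{\bar a}L_aL_{\bar c}L_c=0.$$

Put $K=\ker J=\ker L_c$. Since $L_cL_{\bar c}=0$, we have $\operatorname{im}L_{\bar c}\subseteq K$. Conversely, choose $c'$ with $2N(c,c')=1$. Then (12) gives $b=L_{\bar c}L_{c'}b$ for every $b\in K$. Hence

$$K=\operatorname{im}L_{\bar c}=(\ker L_c)^\perp=K^\perp .$$

It follows that $\dim K=4$ and $\operatorname{im}J=K$.

If $K$ lay in the hyperplane $x_4=0$, we would have $\varepsilon_4\in K^\perp=K$. This would give $N(\varepsilon_4)=0$, whereas $N(\varepsilon_4)=-1$. Thus, for both choices of $V$,

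$$V+K=\mathbb C^8,\qquad JV=K .$$

Put $K_0=V\cap K$ and $V_1=\{b\in V:Jb\in K_0\}$. Then $K_0\subseteq V_1$, $\dim K_0=d-4$ and $\dim V_1=2(d-4)$.

*Step 3: relations between the output vectors.* Take $x=a$ and $x=c$ in (13), and apply $L_{\bar a}$. With $\lambda_\rho=f_\rho(a)$, $\mu_\rho=f_\rho(c)$ and $w'_\rho=L_{\bar a}w_\rho$, we get

$$b=\sum_\rho\lambda_\rho g_\rho(b)w'_\rho,\qquad
Jb=\sum_\rho\mu_\rho g_\rho(b)w'_\rho\qquad(b\in V),\tag{14}$$

where the sums run over the $R'$ remaining terms. The vectors $w'_\rho$ span $V+JV=\mathbb C^8$, so the linear relations between them form a space of dimension $R'-8$.

Define $\Phi:V_1\to\mathbb C^{R'}$ by

$$\Phi(b)_\rho=\mu_\rho g_\rho(b)-\lambda_\rho g_\rho(Jb).$$

By (14), $\sum_\rho\Phi(b)_\rho w'_\rho=Jb-Jb=0$. Therefore $\operatorname{rank}\Phi\le R'-8$.

Suppose that $\Phi(b)=\Phi(Jb)=0$. If $\mu_\rho=0$, the first equation gives $\lambda_\rho g_\rho(Jb)=0$. If $\mu_\rho\ne0$, the second gives $g_\rho(Jb)=0$, because $J^2=0$. The first identity in (14), applied to $Jb$, now shows that $Jb=0$.

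Consequently $J(\ker\Phi)$ and $K_0\cap\ker\Phi$ are subspaces of $K_0$ with zero intersection. They are the image and the kernel of $J$ restricted to $\ker\Phi$, so $\dim\ker\Phi\le d-4$. Hence

$$R'-8\ge\operatorname{rank}\Phi\ge2(d-4)-(d-4)=d-4,$$

and $R=R'+d-3\ge2d+1$. Taking $d=7$ and $d=8$ proves the two claims. ∎

The split-octonions and the division octonions have the same complexification. Theorems 2 and 3 therefore place the rank of complex octonion multiplication, over $\mathbb C$, between 17 and 22. The upper bound inherited from [4] was 25. Our algorithms do not change the known bounds for the real division octonions.

## 5. Conclusion

We have lowered the upper bound on the rank of hyperbolic octonion multiplication from 26 to 21. When only shifts and sign changes are free, our first procedure saves four multiplications and six additions compared with [2]. For split-octonions it saves six multiplications compared with [3], with the same number of additions.

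The exact ranks remain open. Over the reals, the rank lies between 15 and 21 for hyperbolic octonions, and between 17 and 22 for split-octonions.
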